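\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\Dyes}{\mathcal{D}_{\mathrm{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathrm{no}}}
\newcommand{\Done}{\mathcal{D}_{\mathrm{one}}}
\newcommand{\AEQ}{\textsf{AEQ}}
\newcommand{\Count}{\textsc{Count}}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\boldsymbol{b}}

\title{Adaptivity needs memory:\\ tight query--space tradeoffs for junta testing}
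\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that testing whether $f\colon\zo^n\to\zo$ is a $k$-junta or $\eps$-far from every $k$-junta, using $S$ bits of working memory and a read-only random tape, takes $\widetilde\Theta(k^{3/2}/(\eps S))$ queries for all $S$ between $\mathrm{polylog}(k/\eps)$ and $\sqrt k$. With one-sided error the answer is $\widetilde\Theta(k^2/(\eps S))$, for $S$ up to $k$. Thus the $\widetilde\Omega(k^{3/2}/\eps)$ lower bound of Chen, Servedio, Tan, Waingarten and Xie for non-adaptive testers holds for every adaptive tester with polylogarithmic memory, while about $\sqrt k$ bits suffice for $\widetilde O(k/\eps)$ queries. We also show that their bound holds for every tester whose queries depend on $f$ through at most $ck$ bits in total, for a constant $c>0$. This threshold is optimal up to a logarithmic factor. All of our lower bounds follow from one theorem on the number of bits needed to describe a tester's queries.
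\end{abstract}

\section{Introduction}

This paper asks how much a property tester has to remember in order to benefit from adaptivity. A tester has black-box access to a function $f\colon\zo^n\to\zo$ and must decide, from a few evaluations, whether $f$ has a given property or is far from having it. An adaptive tester may use earlier answers to choose later queries, and a non-adaptive tester may not. For several basic properties, adaptive testers provably need fewer queries. Such a separation does not say how much information has to flow from answers to queries, or for how long it has to be stored.

We answer these questions for juntas. A function is a \emph{$k$-junta} if it depends on at most $k$ variables. It is \emph{$\eps$-far} from another function if the two differ on at least $\eps2^n$ inputs. An \emph{$\eps$-tester for $k$-juntas} accepts each $k$-junta, and rejects each function that is $\eps$-far from all $k$-juntas, with probability at least $2/3$. It is \emph{one-sided} if it never rejects a $k$-junta.

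The two extremes are well understood. Fischer et al.~\cite{FKRSS04} introduced the problem and gave a non-adaptive tester with $\widetilde O(k^2)/\eps$ queries. Blais \cite{Bla09} gave a one-sided adaptive tester with $O(k\log k+k/\eps)$ queries. For constant $\eps$ this is optimal, by a result of Sa\u{g}lam \cite{Sag18} that improved the $\Omega(k)$ bound of \cite{CG04}. On the non-adaptive side, Blais \cite{Bla08} reduced the upper bound to $\widetilde O(k^{3/2})/\eps$. After lower bounds of the form $\widetilde\Omega(k)$ for constant $\eps$ \cite{Bla08,BGMW13,STW15}, Chen, Servedio, Tan, Waingarten and Xie \cite{CSTWX17} proved a matching bound of $\widetilde\Omega(k^{3/2}/\eps)$.

The adaptive tester of \cite{Bla09} keeps a list of the relevant blocks of variables it has found, which takes $\widetilde\Theta(k)$ bits. We know of no earlier result on whether this is necessary, beyond a generic simulation. A tester with $Q$ queries and $S$ bits of memory can be run non-adaptively with $Q2^S$ queries, so \cite{CSTWX17} implies $Q2^S=\widetilde\Omega(k^{3/2}/\eps)$. For constant $\eps$, this adds nothing to the adaptive lower bound once $S\ge\frac12\log k$.

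Other work restricts adaptivity or memory in different ways. Canonne and Gur \cite{CG17} grade adaptivity by the number of rounds. Memory lower bounds are known for learning and testing from a stream of samples \cite{Raz16,DGKR19}, and for testing quantum states with limited quantum memory \cite{AS26}. In our setting the number of rounds is unrestricted, and the tester chooses its own queries and may repeat them.

\subsection{Our results}

We measure space using branching programs, as is standard for time--space tradeoffs \cite{BC82}. A \emph{program with $Q$ queries and space $S$} has $Q+1$ layers of at most $2^S$ nodes each. Every node outside the last layer is labeled by a string $x\in\zo^n$ and has two edges into the next layer, one for each value of $f(x)$. The nodes of the last layer accept or reject. A tester with space $S$ is a probability distribution over such programs.

In other words, the tester keeps $S$ bits from one query to the next. It has free access to a clock and to a read-only random tape, and it does not pay for writing down a query. The last two conventions are familiar from space-bounded computation \cite{Nis93,RST84}. Both can only strengthen a lower bound, and Appendix~\ref{app:coins} shows that a re-readable random tape is necessary for testing with $o(k)$ bits and $2^{o(k)}$ queries.

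Throughout, $\Lambda=\log(k/\eps)$, and tildes hide powers of $\Lambda$. We fix a constant $\alpha\in(0.5,1)$, on which other constants may depend.

\begin{theorem}\label{thm:space}
There is a constant $C$ such that the following holds whenever $k\le\alpha n$ and $0<\eps\le1/6$.
\begin{enumerate}
\item[(a)] For $C\Lambda^2\le S\le\sqrt k$, the query complexity of $\eps$-testing $k$-juntas in space $S$ is
$\widetilde\Theta\big(k^{3/2}/(\eps S)\big)$.
\item[(b)] For $C\Lambda^2\le S\le k$, the query complexity of one-sided $\eps$-testing in space $S$ is
$\widetilde\Theta\big(k^{2}/(\eps S)\big)$.
\end{enumerate}
\end{theorem}

So the saving from adaptivity is proportional to the memory available. At the top of each range we reach the $\widetilde O(k/\eps)$ queries of \cite{Bla09}. Reaching this bound takes $\widetilde\Theta(k)$ bits with one-sided error, but only $\widetilde\Theta(\sqrt k)$ bits with two-sided error.

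Our second result concerns the total amount of feedback. A tester has \emph{$B$ bits of adaptivity} if, for each value of its random tape, its set of queries takes at most $2^B$ values as $f$ varies. Non-adaptive testers have $B=0$. A tester that inspects only $B$ answers before committing to all of its remaining queries has $B$ bits of adaptivity.

\begin{theorem}\label{thm:bits}
There is a constant $c>0$ such that the following holds for all sufficiently large $k\le\alpha n$ and all $2^{-k/10}\le\eps\le1/6$. Every $\eps$-tester for $k$-juntas with at most $ck$ bits of adaptivity makes $\Omega(k^{3/2}/(\eps\Lambda))$ queries. On the other hand, $O(k\Lambda)$ bits of adaptivity suffice for $O(k/\eps+k\Lambda)$ queries.
\end{theorem}

The second half of Theorem~\ref{thm:bits} is an observation about the tester of \cite{Bla09}. Together, the two theorems say that a small memory helps only if it is rewritten many times.

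We derive both lower bounds from a more general statement. A \emph{code} is a function $\ell\colon\zo^n\to\{1,2,\dots\}\cup\{\infty\}$ with $\sum_x2^{-\ell(x)}\le1$. A tester is \emph{$(B,L)$-describable} if, for each value of its random tape, there is a list of at most $2^B$ codes with the following property: for every $f$, some code $\ell$ on the list satisfies $\sum_x\ell(x)\le L$, where the sum is over the queries made to $f$, with multiplicity. The code may be chosen in hindsight, and the tester's decision may use all of the answers.

We also allow a gap. For an integer $\Delta\ge0$, a \emph{$(k,\Delta,\eps)$-tester} must accept $k$-juntas and reject functions that are $\eps$-far from all $(k+\Delta)$-juntas. We write $G=\Delta+\sqrt k$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $k\le\alpha n$, all $2^{-k/10}\le\eps\le1/6$ and all $0\le\Delta\le ck$. If a $(k,\Delta,\eps)$-tester is $(B,L)$-describable, then
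\[
B> \frac{ck^2}{G^2}\qquad\text{or}\qquad L\ge\frac{ck^2}{\eps G}.
\]
If the tester is one-sided, then $B>ck$ or $L\ge ck^2/\eps$.
\end{theorem}

For $B=\Delta=0$ this has a simple meaning. Suppose that a tester shares its random tape with an oracle that keeps no state. Then it must send the oracle $\Omega(k^{3/2}/\eps)$ bits, however adaptive it is and however it compresses its queries. The theorem also bounds the cumulative memory (cf.~\cite{BK23}) of testers whose space varies over time; see Appendix~\ref{app:derive}.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds for all sufficiently large $k$, all $n$, all $0<\eps\le1/6$, all $0\le\Delta\le k$ and all $S\ge C\Lambda^2$. There is a $(k,\Delta,\eps)$-tester with space $S$ that makes
\[
O\left(\frac{\Lambda^6}{\eps}\Big(k+\frac{k^2}{GS}\Big)\right)
\]
queries, and a one-sided one with space $S$ that makes $O\big(\Lambda^4(k+k^2/S)/\eps\big)$ queries.
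\end{theorem}

The bounds match for nonzero gaps too: for $\Delta\le ck$ and $C\Lambda^2\le S\le k/G$, the query complexity is $\widetilde\Theta(k^2/(\eps GS))$.

\subsection{High-level overview of our approach}

Take $\Delta=0$ for this discussion.

\paragraph{The lower bound.} We use the hard distributions of \cite{CSTWX17}, with minor changes. A random set $\bM$ of variables determines an \emph{address}. At each address, $f$ depends on a sparse random subset of a second hidden set $\bA$, and the tester has to estimate $|\bA|$ to within about $\sqrt k$. Only pairs of queries with the same address are informative. The key observation of \cite{CSTWX17}, later used for tolerant testing \cite{PRW22,CDLNS24}, is that two \emph{fixed} distant strings almost never have the same address.

This fails for adaptive testers, which can learn $\bM$. We replace it with a compression statement that holds for all testers at once. If some pairs of strings collide, then all coordinates in which they differ avoid $\bM$. Naming $d$ coordinates that avoid a random set takes $\Omega(d)$ bits. From this we deduce that every run has an exceptional set of $O(B+1)$ coordinates, outside of which the tester examines coordinates only $O(L)$ times in total.

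The exceptional set depends on the run, and its coordinates may be examined very often. We therefore need an information bound that holds under adaptivity and saturates on each coordinate. We show that a coordinate examined $N$ times contributes $O(\min\{1,\eps N/\sqrt k\}/k)$ to the relative entropy. Summing gives $B+1+\eps L/\sqrt k=\Omega(k)$.

\paragraph{The upper bound.} We hash the variables into groups, each containing about $S/\Lambda$ relevant variables. We run the adaptive search of \cite{Bla09} in one group at a time, and keep only a running total between groups. As in \cite{Bla08}, we guess the number $t$ of excess relevant variables. If $t$ is small we count in every group, and if $t$ is large a random sample is enough.

The difficulty is to show that searching a whole group is about as cheap as finding one variable. Lower bounds on individual influences are too weak for this, since many influential variables may be influential in the same small region. We prove that a far function has a \emph{core} of $k+t$ blocks of variables in which \emph{every subset} $X$ has influence $\widetilde\Omega(\eps\min\{1,|X|/t\})$. The search may never find the core itself. However, it finds new relevant blocks quickly for as long as it has found fewer than the core has in the group, and this is all that counting requires.

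\subsection{Organization and notation}

Section~\ref{sec:dist} defines the hard distributions. Section~\ref{sec:aeq} introduces an auxiliary problem, \AEQ, and states a lower bound for it. Section~\ref{sec:red} reduces \AEQ\ to junta testing and proves Theorem~\ref{thm:lower}, and Section~\ref{sec:aeqproof} proves the lower bound for \AEQ. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Theorems~\ref{thm:space} and~\ref{thm:bits} are deduced in Appendix~\ref{app:derive}.

Boldface marks the main random objects. We write $x_{|M}$ for the restriction of $x$ to the coordinates in $M$, and $x^{(i)}$ for $x$ with bit $i$ flipped. Logarithms are in base $2$. We write $H_j=\sum_{i=1}^j1/i$, with $H_0=0$.

\section{The $\Dyes$, $\Dno$ and $\Done$ distributions}\label{sec:dist}

Let $k$ be sufficiently large, let $2^{-k/10}\le\eps\le1/6$, and let $0\le\Delta\le(1-\alpha)k/20$. Put $n_0=\lceil k/\alpha\rceil$, so that $k<n_0\le\min\{n,2k+1\}$. Our functions depend only on the first $n_0$ variables.

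Given $\theta\in(0,1]$ and an integer $D\ge2$, let $\eta=4\eps/D\le1/3$. A function $\bff\sim\mathcal F(\theta,D)$ is drawn as follows, with all choices independent.
\begin{enumerate}
\item Put each $i\in[n_0]$ into $\bM$ with probability $1/4$. The \emph{address} of $x$ is $x_{|\bM}$.
\item Put each $i\in[n_0]\setminus\bM$ into $\bA$ with probability $\theta$.
\item For each address $a\in\zo^{\bM}$, draw a uniform bit $\bb_a$, and form $\bR_a$ by including each element of $\bA$ with probability $\eta$.
\item For $x$ with address $a$, set $\bff(x)=\bb_a\oplus\bigoplus_{i\in\bR_a}x_i$.
\end{enumerate}
This is the construction of \cite{CSTWX17}, with parities in place of random functions. We use the parameters
\[
D_0=\Delta+\lceil10\sqrt k\rceil,\qquad \gamma=\frac{4D_0}{n_0},\qquad
p=\frac{4k/n_0-1}{3}-\gamma,\qquad q=p+2\gamma,\qquad D_1=n_0-k-\Delta .
\]
Since $0.49\le k/n_0\le\alpha$ and $\gamma\le(1-\alpha)/3$, we have
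\begin{equation}\label{eq:params}
0.15\le p<q\le\alpha,\qquad G\le D_0\le11G,\qquad D_1\ge(1-\alpha)k/2 .
\end{equation}
Define $\Dyes=\mathcal F(p,D_0)$, $\Dno=\mathcal F(q,D_0)$ and $\Done=\mathcal F(1,D_1)$. The last of these is for one-sided testers. In all three, a Chernoff bound gives $k/5\le|\bM|\le0.6k$ with probability $1-o(1)$.

\subsection{A typical yes-function is a $k$-junta}

\begin{lemma}\label{lem:yes}
A function $\bff\sim\Dyes$ is a $k$-junta with probability at least $0.99$.
\end{lemma}

\begin{proof}
The function depends only on $\bM\cup\bA$. The size of this set is binomial, with mean $n_0(1/4+3p/4)=k-3D_0$ and variance at most $n_0/4\le k$. By Chebyshev's inequality, it deviates from its mean by $D_0$ or more with probability at most $k/D_0^2\le0.01$.
\end{proof}

\subsection{A typical no-function is far from $(k+\Delta)$-juntas}

\begin{lemma}\label{lem:no}
A function drawn from $\Dno$, or from $\Done$, is $\eps$-far from all $(k+\Delta)$-juntas with probability at least $0.98$.
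\end{lemma}

\begin{proof}
Under $\Dno$ the mean of $|\bM\cup\bA|$ is $k+3D_0$. As above, $|\bM\cup\bA|\ge k+\Delta+D_0$ with probability at least $0.99$. Under $\Done$ we always have $|\bM\cup\bA|=k+\Delta+D_1$. In either case, every $(k+\Delta)$-junta then ignores at least $D$ variables of $\bM\cup\bA$, where $D$ is the parameter of the distribution. The lemma follows from the next claim.
\end{proof}

\begin{claim}
Fix $M$ with $|M|\ge k/5$, and fix $A$. With probability $1-o(1)$, the function $\bff$ is $\eps$-far from every $g$ that ignores at least $D$ variables of $M\cup A$.
\end{claim}

\begin{proof}
Such a $g$ ignores either a variable of $M$ or a set of $D$ variables of $A$.

Fix $i\in M$. For each pair of addresses $\{a,a^{(i)}\}$, consider the fraction of strings $x$ with address $a$ for which $\bff(x)\ne\bff(x^{(i)})$. These $2^{|M|-1}$ fractions are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality their average is at least $0.4$, except with probability $\exp(-\Omega(2^{k/5}))$. In that case $\bff$ is $0.2$-far from every function that ignores $i$.

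Next fix $V\subseteq A$ with $|V|=D$. Suppose that $\bR_a$ contains some $i\in V$. Flipping $i$ preserves the address $a$ and changes $\bff$, so any $g$ that ignores $V$ is wrong on half of the strings with address $a$. The events $\bR_a\cap V\ne\emptyset$ are independent, and each has probability at least $1-e^{-4\eps}\ge2.9\eps$. Since $\eps2^{|M|}\ge2^{k/10}$, at least a $2\eps$ fraction of them occur, except with probability $\exp(-\Omega(2^{k/10}))$.

A union bound over $i$ and over the at most $2^{2k+1}$ sets $V$ completes the proof.
\end{proof}

\section{The Adaptive-Element-Queries (\AEQ) problem}\label{sec:aeq}

The following is an adaptive version of the \textsf{SSEQ} problem of \cite{CSTWX17}, with a different measure of cost. An oracle holds a subset $A$ of a finite ground set. A randomized algorithm makes a bounded number of \emph{element queries}, one after another. On query $i$ the oracle returns a fresh random bit, which is $1$ with probability $\eta$ if $i\in A$, and is always $0$ if $i\notin A$. An element is \emph{discovered} once some query to it returns $1$.

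If element $i$ is queried $N_i$ times during a run, the \emph{load} of the run is
\[
\sum_i\min\{1,\eta N_i\}.
\]
We prove the following in Section~\ref{sec:aeqproof}.

\begin{lemma}\label{lem:aeq}
Let $0<\eta\le1/2$, and consider an algorithm all of whose runs have load at most $Y$.
\begin{enumerate}
\item[(a)] Let $0<p<q<1$. Suppose that $\bA$ contains each element independently, with probability $p$ in one experiment and $q$ in another. Then the algorithm's acceptance probabilities in the two experiments differ by at most
\[
\kappa\sqrt{\frac{Y}{1-q}},\qquad\text{where }\ \kappa=\frac{q-p}{p(1-q)} .
\]
\item[(b)] For every $A$, the expected number of discovered elements is at most $3Y$.
\end{enumerate}
\end{lemma}

\section{Reducing from \AEQ\ to junta testing}\label{sec:red}

Consider a $(B,L)$-describable tester, and fix its random tape. This gives a deterministic algorithm and a list of at most $2^B$ codes.

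\subsection{Collisions are expensive to describe}

For $x,y\in\zo^n$, let $\diff(x,y)=\{i\in[n_0]:x_i\ne y_i\}$. The pair $(x,y)$ \emph{collides} under $M$ if $\diff(x,y)\cap M=\emptyset$. For a code $\ell$, let $w_\ell(x,y)=\ell(x)+\ell(y)+1$, so that
\begin{equation}\label{eq:kraft}
\sum_{x,y}2^{-w_\ell(x,y)}\le1/2 .
\end{equation}
Call $M$ \emph{good} if, for every code $\ell$ on the list and every sequence of colliding pairs $(x_1,y_1),\dots,(x_h,y_h)$,
\begin{equation}\label{eq:good}
\Big|\bigcup_{j=1}^h\diff(x_j,y_j)\Big|\le3\Big(B+7+\sum_{j=1}^hw_\ell(x_j,y_j)\Big).
\end{equation}

\begin{claim}\label{cl:good}
$\bM$ is good with probability at least $0.99$.
\end{claim}

\begin{proof}
Fix $\ell$ and a sequence of pairs that violates \eqref{eq:good}, and let $d$ be the size of the union. All of the pairs collide with probability
\[
(3/4)^d\le2^{-d/3}\le2^{-B-7}\prod_j2^{-w_\ell(x_j,y_j)}.
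\]
Sum over the codes, over $h\ge1$, and over all sequences of length $h$. By \eqref{eq:kraft}, the total is at most $2^{-7}\sum_{h\ge1}2^{-h}<0.01$.
\end{proof}

\begin{claim}\label{cl:absorb}
Let $M$ be good, and let $\ell$ be on the list. For every finite family of colliding pairs there is a set $Z$ with $|Z|\le6(B+7)$ such that each pair $(x,y)$ in the family satisfies $|\diff(x,y)\setminus Z|\le6w_\ell(x,y)$.
\end{claim}

\begin{proof}
Start with $Z=\emptyset$. While some pair has $|\diff(x,y)\setminus Z|>6w_\ell(x,y)$, select it and add $\diff(x,y)$ to $Z$. Let $w$ be the sum of $w_\ell$ over the selected pairs. Then $|Z|\ge6w$ by construction, and \eqref{eq:good} gives
\[
|Z|\le3(B+7)+3w\le3(B+7)+|Z|/2. \qedhere
\]
\end{proof}

\subsection{Simulating the tester}

Fix a good $M$. We simulate the deterministic algorithm using an \AEQ\ oracle for a set $A\subseteq[n_0]\setminus M$. For each address $a$ and each $i\in[n_0]\setminus M$, the simulator has a bit $\sigma_{a,i}$. The first time this bit is needed, it is obtained by an element query to $i$ and stored.

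Suppose that the algorithm queries a string $y$ with address $a$.
\begin{itemize}
\item If no earlier query has address $a$, answer with a fresh uniform bit.
\item Otherwise, let $x$ be the most recent earlier query with address $a$, and call $(x,y)$ a \emph{link}. Answer with the XOR of the answer given to $x$ and the bits $\sigma_{a,i}$ for $i\in\diff(x,y)$.
\end{itemize}

\begin{lemma}\label{lem:sim}
The simulation has the following properties.
\begin{enumerate}
\item[(a)] The transcript is distributed as for $\bff\sim\mathcal F(\theta,D)$ conditioned on $\bM=M$ and $\bA=A$.
\item[(b)] Each transcript is consistent with a function that depends only on $M$ and the discovered elements.
\item[(c)] Each run has load at most $Y=6(B+7)+18\eta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $A$, the bits $\sigma_{a,i}$ have the same joint distribution as the indicators of the events $i\in\bR_a$. Given all of the sets $\bR_a$, the first value of $\bff$ seen at an address $a$ is a fresh uniform bit, because of $\bb_a$. The later values at that address obey the rule above.

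(b) Let $R'_a$ be the set of $i$ for which $\sigma_{a,i}$ was obtained and equals $1$. For $x$ with address $a$, put $f'(x)=b'_a\oplus\bigoplus_{i\in R'_a}x_i$. Choose $b'_a$ to match the first answer at $a$, if there is one. By induction along the links, $f'$ matches every answer.

(c) By (b), the run is the algorithm's run on some function. So there is a code $\ell$ on the list under which the queries have total length at most $L$. Each query lies in at most two links, and there are at most $L$ links. Hence $\sum w_\ell(x,y)\le3L$, where the sum is over links.

Apply Claim~\ref{cl:absorb} to the links to get $Z$. Each element query to $i$ is made for a link with $i\in\diff(x,y)$, so $\sum_{i\notin Z}N_i\le18L$. The load is therefore at most $|Z|+18\eta L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Two-sided error.} By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the tester's acceptance probability under $\Dyes$ exceeds that under $\Dno$ by at least $1/3-0.03>0.3$. Fix a random tape for which this still holds. The set $\bM$ has the same distribution in both cases. So by Claim~\ref{cl:good}, there is a good $M$ conditioned on which the difference is at least $1/4$.

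Lemma~\ref{lem:sim} gives an \AEQ\ algorithm with the same difference, and with $\eta=4\eps/D_0$. By \eqref{eq:params} we have $\kappa=O(G/k)$ and $1-q\ge1-\alpha$. Lemma~\ref{lem:aeq}(a) now yields
\[
6(B+7)+\frac{72\eps L}{G}\ \ge\ Y\ \ge\ \frac{1-q}{16\kappa^2}\ \ge\ \frac{c_1k^2}{G^2}
\]
for a constant $c_1>0$. Choose $c$ small enough. If $\Delta\le ck$, $k$ is large and $B\le ck^2/G^2$, then $6(B+7)\le c_1k^2/(2G^2)$. It follows that $L\ge c_1k^2/(144\eps G)\ge ck^2/(\eps G)$.

\paragraph{One-sided error.} By Lemma~\ref{lem:no}, the tester rejects $\bff\sim\Done$ with probability at least $0.65$. There are finitely many $k$-juntas, so almost every random tape accepts all of them. Fix such a tape with rejection probability at least $0.65$. Then there is a good $M$ with $|M|\le0.6k$ conditioned on which the rejection probability is at least $0.6$.

By Lemma~\ref{lem:sim}(b), a simulated run can reject only if it discovers more than $0.4k$ elements. Lemma~\ref{lem:aeq}(b) then gives $3Y\ge0.24k$. Here $\eta=4\eps/D_1=O(\eps/k)$, so $B+7+\eps L/k=\Omega(k)$. The theorem follows for a small enough $c$. \qed

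\section{A lower bound for \AEQ}\label{sec:aeqproof}

\begin{proof}[Proof of Lemma~\ref{lem:aeq}]
We may fix the algorithm's coins.

(a) We bound the relative entropy between the two distributions of transcripts. Condition on a transcript so far, and let $i$ be the next query. If $i$ has been discovered, the answer is $1$ with probability $\eta$ in both experiments, and the query contributes nothing.

Otherwise, suppose that $i$ has been queried $j$ times. The likelihood of the transcript given $A$ is a product of factors, each depending on the membership of a single element. So, under the prior with density $\theta$, the posterior probability that $i\in\bA$ is
\[
u_\theta=\frac{\theta z}{\theta z+1-\theta},\qquad\text{where } z=(1-\eta)^j .
\]
The next answer is $1$ with probability $\eta u_\theta$. We have
\[
1\le\frac{u_q}{u_p}=\frac qp\cdot\frac{pz+1-p}{qz+1-q}\le\frac{q(1-p)}{p(1-q)}=1+\kappa,
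\qquad\text{and}\qquad u_p\le\frac{z}{1-q}.
\]
Relative entropy, measured in nats, is at most the $\chi^2$-divergence. So this query contributes at most
\[
\frac{\eta^2(u_q-u_p)^2}{\eta u_q(1-\eta u_q)}\le2\eta\kappa^2u_p\le\frac{2\kappa^2}{1-q}\cdot\eta(1-\eta)^j .
\]
Now $\sum_{j<N_i}\eta(1-\eta)^j=1-(1-\eta)^{N_i}\le\min\{1,\eta N_i\}$. Thus, along every run, the contributions sum to at most $2\kappa^2Y/(1-q)$. By the chain rule this bounds the relative entropy, and Pinsker's inequality gives (a).

(b) The probability that $i$ is discovered within its first $\lceil1/\eta\rceil$ queries is at most
\[
\eta\,\E\big[\min\{N_i,\lceil1/\eta\rceil\}\big]\le2\,\E\big[\min\{1,\eta N_i\}\big].
\]
If it is discovered later, then $\eta N_i>1$. This has probability at most $\E[\min\{1,\eta N_i\}]$. Summing over $i$ gives (b).
\end{proof}

\section{Testing in small space}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. For $V\subseteq[n]$, let $\Inf(V)$ be the probability that $f$ changes when the coordinates in $V$ of a uniform input are resampled. Let $\bW$ be the spectral sample of $F=(-1)^f$, which equals $W\subseteq[n]$ with probability $\widehat F(W)^2$. A standard calculation gives
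\begin{equation}\label{eq:inf}
\Inf(V)=\tfrac12\Pr[\bW\cap V\ne\emptyset].
\end{equation}
In particular, $\Inf$ is monotone and subadditive.

Let $K=k+\Delta$ and $m=\lceil10^8K^6/\eps^4\rceil$, so that $\log m=\Theta(\Lambda)$. The tester reads a uniform map $\phi\colon[n]\to[m]$ from its random tape. We call the sets $\phi^{-1}(j)$ \emph{blocks} and identify them with their indices. For $X\subseteq[m]$ we write $I(X)=\Inf(\phi^{-1}(X))$. A block is \emph{relevant} if it contains a variable on which $f$ depends. A $k$-junta has at most $k$ relevant blocks.

The next lemma is a version of the main lemma of \cite{Bla09}. Appendix~\ref{app:hash} gives a proof.

\begin{lemma}\label{lem:hash}
If $f$ is $\eps$-far from all $K$-juntas, then with probability at least $0.98$ over $\phi$,
\begin{equation}\label{eq:far}
I([m]\setminus P)\ge\eps/2\qquad\text{for all }P\subseteq[m]\text{ with }|P|\le K .
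\end{equation}
\end{lemma}

\subsection{Far functions have cores}

Let $\delta=\eps/(4H_m)=\Theta(\eps/\Lambda)$. For an integer $t\ge1$, a \emph{$t$-core} is a set $J\subseteq[m]$ of size $k+t$ such that
\[
I(X)\ge\delta\min\{1,|X|/t\}\qquad\text{for every }X\subseteq J .
\]

\begin{lemma}\label{lem:core}
If \eqref{eq:far} holds, then there is a $t$-core for some $t>\Delta$.
\end{lemma}

\begin{proof}
Let $J\subseteq[m]$ minimize
\[
\Psi(P)=I([m]\setminus P)+\delta H_{\max\{0,|P|-K\}} .
\]
We have $\Psi([m])\le\eps/4$, while $\Psi(P)\ge\eps/2$ whenever $|P|\le K$. So $u=|J|-K$ is positive.

Let $X\subseteq J$ have size $j\le u$. From $\Psi(J\setminus X)\ge\Psi(J)$ and subadditivity,
\[
I(X)\ge I\big(([m]\setminus J)\cup X\big)-I([m]\setminus J)\ge\delta(H_u-H_{u-j})\ge\delta j/u .
\]
By monotonicity, every larger $X\subseteq J$ has $I(X)\ge\delta$. Take $t=\Delta+u$, and note that $t\ge u$.
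\end{proof}

\subsection{Counting within one group}

The procedure $\Count(U,s,\tau)$ is the tester of \cite{Bla09}, confined to a set $U\subseteq[m]$. It maintains a list $P\subseteq U$, initially empty. It performs the following trial $\tau$ times, stopping early if $|P|=s$, and then returns $|P|$.
\begin{enumerate}
\item Read new uniform strings $x,z\in\zo^n$ from the tape. For $0\le j\le m$, let $y_j$ agree with $z$ on the blocks in $(U\setminus P)\cap[j]$, and with $x$ elsewhere.
\item Query $y_0$ and $y_m$. If the answers differ, use binary search to find $j$ with $f(y_{j-1})\ne f(y_j)$, and add $j$ to $P$.
\end{enumerate}
A block added in step 2 is relevant and lies in $U\setminus P$. So the output never exceeds the number of relevant blocks in $U$.

The procedure makes at most $2\tau+s\lceil\log m\rceil$ queries. Each query is determined by the tape, the set $U$, the list $P$, the trial number and the index $j$. If $U$ can be read from the tape, then $O(s\log m+\log\tau)$ bits of memory suffice.

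\begin{lemma}\label{lem:count}
Let $J$ be a $t$-core, and let $v\le s$ and $e$ be nonnegative integers with $|J\cap U|\ge v+e$. Starting from any list $P$, the expected number of trials until $|P|\ge v$ is at most
\[
\frac1\delta\Big(v+t\sum_{i=1}^v\frac1{e+i}\Big).
\]
\end{lemma}

\begin{proof}
While $|P|=j<v$, the set $U\setminus P$ contains at least $v+e-j$ blocks of $J$, whichever blocks have been found. A trial therefore succeeds with probability
\[
I(U\setminus P)\ge\delta\min\{1,(v+e-j)/t\}.
\]
The expected wait is at most $(1+t/(v+e-j))/\delta$. Now sum over $j$.
\end{proof}

\subsection{Sweeping through the groups}

Set $s=\min\{k,\lfloor S/(C'\Lambda)\rfloor\}$, where $C'$ is a large constant. For large enough $C$ and $k$, the assumption $S\ge C\Lambda^2$ gives $s\ge384\log k$.

For $0<\pi\le1$ and $1\le T<2k$, the procedure $\Sweep(\pi,T)$ works as follows.
\begin{enumerate}
\item Using the tape, \emph{keep} each block independently with probability $\pi$. Assign each kept block uniformly and independently to one of $g=\lceil12\pi k/s\rceil$ groups $U_1,\dots,U_g$.
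\item Let $\tau=\lceil2(s+48TH_s)/\delta\rceil\cdot\lceil\log(100k)\rceil$. Run $\Count(U_i,s,\tau)$ for $i=1,\dots,g$ in turn, and return the sum of the outputs.
\end{enumerate}
Between groups, only the running sum and some counters are stored. The space used is $O(s\Lambda)$, which is at most $S$ for large enough $C'$. The output never exceeds the number of kept relevant blocks.

We have $\tau=O((s+T)\Lambda^3/\eps)$ and $g\le1+12\pi k/s$. Since $s,T=O(k)$, the number of queries is
\begin{equation}\label{eq:cost}
O\left(\frac{\Lambda^3}{\eps}\Big(k+\frac{\pi Tk}{s}\Big)\right).
\end{equation}

\begin{lemma}\label{lem:sweep}
Let $J$ be a $t$-core, let $t'=\min\{t,k\}$, and fix $J'\subseteq J$ of size $k+t'$. Suppose that $T\ge t'$ and $\pi k\ge16\log k$. Then with probability at least $0.98$, the output of $\Sweep(\pi,T)$ is at least the number of kept blocks of $J'$.
\end{lemma}

\begin{proof}
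Let $\nu=\pi k/g$. Then $\nu\le s/12$, and $\nu\ge\min\{\pi k,s/24\}\ge16\log k$. Also $g\le k$.

Fix a group $U$. It contains each block independently with probability $\nu/k$. Let $v=|J'\cap U|$ and $e=|(J\setminus J')\cap U|$. The mean of $v$ is at most $2\nu$, so a Chernoff bound gives $v\le12\nu\le s$ except with probability $2^{-12\nu}$. If $t>2k$, the mean of $e$ is $(t-k)\nu/k\ge t\nu/(2k)\ge\nu$. In that case $e\ge t\nu/(4k)$ except with probability $\exp(-\nu/8)$. These bounds hold for all groups at once with probability at least $1-2/k\ge0.99$. Assume that they do.

For each group we then have
\[
t\sum_{i=1}^v\frac1{e+i}\le48TH_s .
\]
Indeed, if $t\le2k$, then $t\le2T$ and the sum is at most $H_s$. If $t>2k$, then the left side is at most $tv/e\le48k\le48T$.

By Lemma~\ref{lem:count} and Markov's inequality, a stretch of $\lceil2(s+48TH_s)/\delta\rceil$ trials ends with $|P|\ge v$ with probability at least $1/2$, regardless of the past. So $\Count$ returns less than $v$ with probability at most $1/(100k)$. A union bound over the groups finishes the proof.
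\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Suppose that $f$ is $\eps$-far from all $K$-juntas. By Lemmas~\ref{lem:hash} and~\ref{lem:core}, with probability at least $0.98$ there is a $t$-core with $t>\Delta$. When this happens, define $t'$ and $J'$ as in Lemma~\ref{lem:sweep}. Note that $\max\{1,\Delta\}\le t'\le k$.

\paragraph{The one-sided tester.} Run $\Sweep(1,k)$, and reject if the output exceeds $k$. A $k$-junta is never rejected. For a far function, Lemma~\ref{lem:sweep} shows that the output is at least $k+t'>k$ with overall probability at least $0.96$. By \eqref{eq:cost} and the choice of $s$, the number of queries is $O(\Lambda^4(k+k^2/S)/\eps)$.

\paragraph{The two-sided tester.} For each power of two $T$ with $\max\{1,\Delta\}\le T<2k$, let
\[
\pi_T=\min\Big\{1,\frac{1000\,k\log k}{T^2}\Big\}.
\]
Run $\Sweep(\pi_T,T)$ for each such $T$, and reject if some output exceeds $\pi_T(k+T/4)$. There are at most $3\log k$ values of $T$, and each has $\pi_Tk\ge16\log k$.

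Let $f$ be a $k$-junta. The output at scale $T$ is stochastically dominated by $\mathrm{Bin}(k,\pi_T)$. If $\pi_T=1$, this scale cannot reject. Otherwise, by Chebyshev's inequality, it rejects with probability at most $16k/(\pi_TT^2)=0.016/\log k$. The total probability of rejection is below $0.05$.

Now let $f$ be far, and consider the scale with $T/2<t'\le T$. The number of kept blocks of $J'$ has distribution $\mathrm{Bin}(k+t',\pi_T)$, whose mean exceeds $\pi_T(k+T/2)$. If $\pi_T=1$, this number is always above the threshold. Otherwise it fails to exceed the threshold with probability at most $32k/(\pi_TT^2)\le0.032$. By Lemma~\ref{lem:sweep}, the tester rejects with overall probability at least $0.9$.

Finally, we count queries. If $T\le\sqrt k$, then $G\le2\sqrt k$ and $\pi_TT\le2k/G$. If $T>\sqrt k$, then $T\ge G/2$ and $\pi_TT=O(k\Lambda/G)$. Summing \eqref{eq:cost} over the $O(\Lambda)$ scales gives
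\[
O\left(\frac{\Lambda^4}{\eps}\Big(k+\frac{k^2\Lambda}{Gs}\Big)\right)
=O\left(\frac{\Lambda^6}{\eps}\Big(k+\frac{k^2}{GS}\Big)\right)
\]
queries, as claimed. \qed

\appendix

\section{Deriving Theorems~\ref{thm:space} and~\ref{thm:bits}}\label{app:derive}

\paragraph{Space.} Consider a program with $Q$ queries whose $i$-th layer has at most $2^{S_i}$ nodes. Give each string $x$ the length $S_i+\lceil\log2Q\rceil$, minimized over the layers $i$ in which $x$ is a label. Strings that are not labels get infinite length. This is a code. So a tester with these layer sizes is $(0,L)$-describable with
\[
L=\sum_{i=1}^Q\big(S_i+\lceil\log2Q\rceil\big).
\]

Now let every $S_i$ equal $S$. We may assume $Q\le k^2/\eps$, since otherwise the bounds below are immediate. Then $\log 2Q=O(\Lambda)$. For the parameters of Theorem~\ref{thm:lower} and every $S\ge0$, that theorem gives
\[
Q=\Omega\Big(\frac{k^2}{\eps G(S+\Lambda)}\Big),\qquad\text{and}\qquad
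Q=\Omega\Big(\frac{k^2}{\eps(S+\Lambda)}\Big)\ \text{ for one-sided testers.}
\]
For large $C$, the assumption $C\Lambda^2\le S\le k$ forces $k$ to be large and $\eps\ge2^{-k/10}$. Taking $\Delta=0$ and comparing with Theorem~\ref{thm:upper} proves Theorem~\ref{thm:space}. The same comparison gives the tight bound for $\Delta>0$ stated in the introduction.

\paragraph{Bits of adaptivity.} We may assume that the tester never repeats a query. For each of its at most $2^B$ possible query sets, take the code that gives length $\lceil\log2Q\rceil$ to the members of the set and infinite length to all other strings. The tester is then $(B,Q\lceil\log2Q\rceil)$-describable. Theorem~\ref{thm:lower} with $\Delta=0$ gives the lower bound of Theorem~\ref{thm:bits}.

For the upper bound, take $\Delta=0$ in Section~\ref{sec:upper}. Run $\Count([m],k+1,\lceil20(k+1)/\eps\rceil)$, and reject if it returns $k+1$. This never rejects a $k$-junta. Under \eqref{eq:far}, each trial succeeds with probability at least $\eps/2$, so by Markov's inequality the tester rejects with probability at least $0.9$. It makes $O(k/\eps+k\Lambda)$ queries. Given the tape, these queries are determined by the list of successful trials and the blocks found in them. That list has $O(k\Lambda)$ bits. \qed

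\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Let $V\subseteq[n]$. A majority vote within each setting of $V$ gives a function of the variables in $V$ whose distance from $f$ is at most $\Inf([n]\setminus V)$. This is because $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$ for $\mu\in[0,1]$. So by \eqref{eq:inf},
\begin{equation}\label{eq:spec}
\Pr[\bW\subseteq V]\le1-2\eps\qquad\text{whenever }|V|\le K .
\end{equation}

Let $w_i=\Pr[i\in\bW\text{ and }|\bW|\le K]$, so that $\sum_iw_i\le K$. Call $i$ \emph{heavy} if $w_i\ge\beta=\eps^2/(400K^2)$, and \emph{light} otherwise. There are at most $K/\beta$ heavy variables. Let $\lambda_j$ be the sum of $w_i$ over the light variables in block $j$. Consider three events over the choice of $\phi$.
\begin{enumerate}
\item No block contains two heavy variables. This fails with probability at most $(K/\beta)^2/(2m)<0.001$.
\item $\Pr_{\bW}\big[|\bW|>K\text{ and }|\phi(\bW)|\le K\big]\le\eps/2$. The expectation of the left side is at most $\binom{K+1}{2}/m$. So this fails with probability less than $0.001$.
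\item $\sum_j\lambda_j^2\le\eps^2/(4K)$. The expectation of the left side is at most $\beta K+K^2/m$. So this fails with probability less than $0.011$.
\end{enumerate}

Assume that all three hold, and let $|P|\le K$. Let $V$ be the set of heavy variables in the blocks of $P$, so that $|V|\le K$. If $\phi(\bW)\subseteq P$, then one of the following holds:
\begin{itemize}
\item $\bW\subseteq V$;
\item $|\bW|>K$ and $|\phi(\bW)|\le K$;
\item $|\bW|\le K$, and $\bW$ contains a light variable from a block of $P$.
\end{itemize}
By Cauchy--Schwarz, the last case has probability at most $\sum_{j\in P}\lambda_j\le\eps/2$. Together with \eqref{eq:spec} and the second event, this gives $\Pr[\phi(\bW)\subseteq P]\le1-\eps$. By \eqref{eq:inf}, $I([m]\setminus P)\ge\eps/2$. \qed

\section{The random tape must be re-readable}\label{app:coins}

Say that a tester uses only \emph{fresh coins} if it is a single layered program in which each node, when visited, draws its query and its two successors from a fixed distribution, independently of the past.

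\begin{proposition}
Let $k$ be sufficiently large, $n=2k$ and $\eps\le1/6$. Every $\eps$-tester for $k$-juntas with $Q$ queries and space $S$ that uses only fresh coins satisfies $Q2^S>2^{k/100}$.
\end{proposition}

\begin{proof}
Suppose that $N=Q2^S\le2^{k/100}$. Let $\mu(x)$ be the sum, over all nodes, of the probability that the node draws $x$. The total mass of $\mu$ is at most $N$. Given any past, a query equals $y$ with probability at most the contribution of its layer to $\mu(y)$. Hence, for every $f$ and every set $E$ of ordered pairs, some two queries form a pair in $E$ with probability at most $\sum_{(x,y)\in E}\mu(x)\mu(y)$.

Call $x$ \emph{popular} if the Hamming ball of radius $k/20$ around $x$ has $\mu$-mass at least $1/(100N)$. Each such ball has at most $2^{0.34k}$ points. So there are at most $100N^22^{0.34k}=o(2^n)$ popular strings.

Choose a uniform $k$-subset $\bM\subseteq[n]$ and a uniform function $\bb\colon\zo^{\bM}\to\zo$. The yes-function is $\bb(x_{|\bM})$. The no-function agrees with it on popular strings, and takes independent uniform values elsewhere. By Hoeffding's inequality and a union bound over the at most $4^k2^{2^k}$ juntas, the no-function is $\eps$-far from all $k$-juntas with probability $1-o(1)$.

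Call a pair of distinct strings \emph{bad} if they agree on $\bM$ and are not both popular. Until a bad pair is queried, the answers have the same distribution in both cases. Bad pairs at distance at most $k/20$ have total weight at most $2N/(100N)=0.02$. A pair at a larger distance agrees on $\bM$ with probability at most $2^{-k/20}$, so the expected total weight of such bad pairs is at most $N^22^{-k/20}=o(1)$. The two acceptance probabilities therefore differ by at most $0.02+o(1)$, which is a contradiction.
\end{proof}

\end{document}
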